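\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\head}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\noindent\ignorespaces}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The price of an orthonormal basis]{The price of an orthonormal basis:
time versus accuracy for the Max-D-Sliced Wasserstein distance under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Max-D-Sliced Wasserstein distance (Max-D-SW) adds up one-dimensional
Wasserstein distances along the best orthonormal basis. It has been recommended
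as an inexpensive input for multidimensional scaling (MDS). We determine its
worst-case cost for two clouds of $n$ points with polynomially bounded integer
coordinates, in every sufficiently large fixed dimension $d$. Under the gap
exponential time hypothesis (Gap-ETH), the optimal time for approximating it
within a factor $R>1$ is $n^{\Theta(d+d^2/R)}$. With $K$ orthonormal directions,
it is $n^{\Theta(d+dK/R)}$. For $R$ close enough to one, ETH suffices. Trying
random bases attains these orders, and we prove unconditionally that no list of
bases chosen independently of the data improves them. Under ETH, estimating
Max-D-SW of order one within $\varepsilon$ from samples in the unit ball takes
time $\varepsilon^{-\Omega(d^2)}$, although $\varepsilon^{-O(d)}$ is enough for
the Wasserstein distance itself.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much it costs to replace the single direction of the
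Max-Sliced Wasserstein distance by a whole orthonormal basis. For probability
measures $\mu,\nu$ on $\R^d$, let $\mu^v$ be the image of $\mu$ under
$x\mapsto v\cdot x$, and set
\[
D_K(\mu,\nu):=\max_{v_1,\dots,v_K\ \mathrm{orthonormal}}\
\sum_{a=1}^K W_p(\mu^{v_a},\nu^{v_a}),\qquad 1\le K\le d .
\]
Here $D_1$ is the Max-Sliced distance of Deshpande et al.\ \cite{Des}. The family
comes from Dai and Seljak \cite{DS}, who aggregate by a power mean, and $D_d$ is
the Max-D-SW distance studied by Martinez-Sermeno, Jaramillo and Van Horebeek
\cite{MJV}. Our inputs are empirical measures of $n$ integer points of
$[-n,n]^d$, with $d$ fixed and sufficiently large. Assuming Gap-ETH, we show that
the best exponent of $n$ in the time needed to approximate $D_K$ within a factor
$R>1$ is
\[
E:=d\,\lceil K/R\rceil ,
\]
up to constant factors independent of $d$, $K$, $R$ and $p$.

\head{Max-D-SW and its naive implementation}
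The authors of \cite{MJV} prove the comparison $D_1\le D_d\le d\,D_1$, bound the
sample complexity of $D_d$, and report that it gives better MDS pictures than
$D_1$. They count a simple naive implementation and a low computational cost among
its merits, while cautioning that this implementation may need many projections.
We take the naive method to mean keeping the best of a list of bases drawn without
looking at the data. Our lower bound limits how far it can be improved. Under
Gap-ETH, no algorithm for $D_d$ with a constant approximation factor gains more
than a constant in the exponent $d^2$. Likewise, time $n^{O(d)}$ is enough to
approximate $D_1$, and within that time the factor $d$ supplied by the comparison
above is optimal up to a constant.

\head{Comparison with Wasserstein and Grassmannian-based distances}
For $p=1$ and laws on the unit ball, Boedihardjo's dimension-free bound for $D_1$
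\cite{Boe} shows that $O(d^2/\varepsilon^2)$ observations determine $D_d$ within
$\varepsilon$. The empirical Wasserstein distance may need about
$\varepsilon^{-d}$ of them \cite{Dud,FG}. Under ETH the ranking is reversed once
computation is counted, for large $d$ and small $\varepsilon$. It is also argued
in \cite{MJV} that optimizing over bases is simpler than optimizing over
subspaces, as in \cite{PC}. In the worst case, and again under ETH, subspaces of
any dimension up to a small multiple of $d$ are cheaper.

\head{Earlier lower bounds}
Wang, Boedihardjo and Xie \cite{WBX} prove NP-hardness of the max-min problem
behind the kernel max-sliced $2$-Wasserstein distance. Niles-Weed and Rigollet
\cite{NWR} prove a $2^{\Omega(d)}$ statistical query lower bound for estimating
Wasserstein distances in the spiked transport model. Lai, Lim and Ye \cite{LLY}
show that polynomial optimization over Grassmann and Stiefel manifolds is NP-hard.
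All these results let the dimension grow. For a fixed dimension, they leave open
that $D_d$ could be computed in time nearly linear in $n$. Conditional bounds of
the form $n^{\Omega(d)}$ are known for other geometric problems \cite{GKR}. We know
of no earlier result that identifies the order of the exponent for $D_K$, even for
$K=1$.

\head{The method and its sources}
A satisfiability instance is divided among the vectors of a basis. The parts
overlap, so that a small fraction of the vectors already covers most clauses. This
is the strategy used for cliques by Chalermsook et al.\ \cite{CCK}. The difficulty
is that two vectors have only $d$ coordinates and interact through one inner
product, which must certify agreement on everything they share. We arrange that
orthogonality forces a prescribed integer to divide a squared distance, and deduce
agreement from the Chinese remainder theorem. Chen \cite{Chen}, building on
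Williams \cite{Wil}, used that theorem to lower the dimension of orthogonal vector
problems. Checking a quadratic relation by evaluating polynomials is a standard
device of linear proof systems \cite{GGPR}.

\medskip
What is new is the resulting trade-off between time and accuracy, together with
the encoding and the pair of measures that produce it. Section 2 collects the
background. Section 3 develops the upper bound and the construction, which lead to
Theorem \ref{main}. Section 4 treats estimation from samples, Grassmannian-based
distances and MDS. Section 5 discusses the limits of the results.

\section{Preliminaries}

\subsection{The Wasserstein distance on the line}
Throughout, $p\ge1$ is rational, and $W_p^p(\mu,\nu)$ is the least value of
$\mathbb E|Z-Z'|^p$ over couplings $Z\sim\mu$, $Z'\sim\nu$. Mixing couplings shows
that $W_p^p$ is jointly convex. If $\nu$ puts mass $q$ at distance at least $t$
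from the support of $\mu$, then $W_p^p(\mu,\nu)\ge qt^p$.

We also need the fact that a long uniform segment hides a small symmetric jump.
Let $T_1,\dots,T_7$ be uniform on $[0,1]$ and let $\chi$ be a uniform sign, all
independent. If $Z=c_0+\sum_{a=1}^7c_aT_a$ and $t\neq0$, then
\begin{equation}\label{hide}
W_p^p\big(\mathrm{Law}(Z),\mathrm{Law}(Z+t\chi)\big)
\le |t|^p\min\Big\{1,\frac{|t|}{\max_{1\le a\le7}|c_a|}\Big\}.
\end{equation}
This is clear if $c_1=\dots=c_7=0$. Otherwise, by convexity, we may condition on
all summands but the longest, so that $Z$ is uniform on an interval $I$. Put
$Z'=Z$ if $Z+t\chi\in I$, and $Z'=Z+t\chi$ if not. On the event
$\{Z+t\chi\in I\}$ the pair $(Z,Z+t\chi)$ is exchangeable. Hence $Z'$ has the law
of $Z+t\chi$, and it differs from $Z$ with probability $\min\{1,|t|/|I|\}$.

\subsection{Clouds, frames and approximation}
An \emph{$n$-cloud} is the empirical measure of $n$ points of
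$\Z^d\cap[-n,n]^d$, with repetitions allowed. Repeating all points equally often
does not change the measure, so this model covers any polynomial bound on the
coordinates, at a constant factor in the exponent.

A \emph{$K$-frame} is an orthonormal tuple $V=(v_1,\dots,v_K)$. We write
\[
w(v):=W_p(\mu^v,\nu^v),\qquad \val(V):=w(v_1)+\dots+w(v_K),
\]
so that $D_K=\max_V\val(V)$. An \emph{$R$-approximation} of $D_K$ is a number in
$[D_K/R,D_K]$. Algorithms may be randomized and must succeed with probability at
least $2/3$. The parameters $d,K,p,R$ are fixed. Both the algorithm and the
multiplicative constant in its running time may depend on them.

\subsection{Exponential time hypotheses}
A \emph{$b$-formula} is a conjunction of $M$ clauses of one to three literals, in
which each variable occurs in at least one and at most $b$ clauses. It is
\emph{$\gamma$-far} if every assignment violates at least $\gamma M$ clauses.

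\head{ETH}
There are $b$ and $\lambda>0$ such that no algorithm decides satisfiability of
$b$-formulas in time $O(2^{\lambda M})$.

\head{Gap-ETH}
There are $b$, $\lambda>0$ and $\gamma\in(0,1/2]$ such that no algorithm
distinguishes satisfiable from $\gamma$-far $b$-formulas in time
$O(2^{\lambda M})$.

\medskip
These are the randomized hypotheses of \cite{IPZ} and \cite{Din,MR}; see also
\cite[Conjecture 2.5]{CCK}. Bounding the occurrences and measuring size by $M$
gives equivalent statements, by the sparsification lemma \cite{IPZ} and the
linear-size reduction of \cite{PY}.

\subsection{Multidimensional scaling}\label{mds}
Classical MDS centers the matrix of squared distances and uses its leading
eigenvectors as coordinates. When the distances are those of a planar
configuration, its two-dimensional output is that configuration, up to an
isometry. In particular, it draws any three-point metric space exactly.

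\section{Main contributions}

We first bound the cost of searching over frames. We then build the hard pairs of
clouds and derive the lower bounds. Theorem \ref{main} collects the conclusions.

\head{Searching over frames}
Equality of two $n$-clouds is detected by sorting, so let $\mu\ne\nu$. We claim
that
\begin{equation}\label{lip}
|w(v)-w(v')|\le 2n\sqrt d\,|v-v'|,\qquad D_1(\mu,\nu)\ge c_d\,n^{-2},
\end{equation}
for some $c_d>0$. The first bound is the triangle inequality. For the second,
choose $z$ with $\mu\{z\}\ge\nu\{z\}+1/n$. If $v$ is uniform on the sphere and
$|y-z|\ge1$, then $\mathbb P(|v\cdot(y-z)|\le t)\le C_dt$. So there is a unit
vector $v$ along which every atom $y\ne z$ of $\nu$ lies at distance at least
$1/(2C_dn)$ from $z$. Mass $1/n$ must travel that far, and $W_p\ge W_1$.

Put $r=\lfloor K/R\rfloor+1$, so that $r\le K$ and $dr\le2E$. Keeping the $r$ best
vectors of an optimal frame gives
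\[
D_K\ge D_r\ge \frac rK\,D_K,\qquad \frac rK>\frac1R .
\]
By \eqref{lip}, moving $r$ vectors by $O(n^{-4})$ changes their value by
$O(D_r/n)$. The set of $r$-frames is covered by $O(n^{4dr})$ balls of radius
$n^{-4}$ centered at frames, and all such balls have the same Haar measure. For
large $n$, the best of $O(n^{8E})$ independent Haar $K$-frames therefore has value
at least $D_K/R$ with probability at least $2/3$.

For a deterministic algorithm, run through the $r$-tuples of vectors in
$n^{-4}\Z^d\cap[-1,1]^d$ whose Gram matrix is entrywise within $3dn^{-4}$ of the
identity. Each is within $O(n^{-4})$ of a frame, by Gram--Schmidt, and each frame
is within $O(n^{-4})$ of one of them. Sorting evaluates a tuple to precision
$n^{-3}$ in time $O(n^2)$. This gives $D_r$ with relative error $O(1/n)$, and hence
an $R$-approximation of $D_K$, in time $O(n^{4dr+2})\le O(n^{10E})$.

\head{Parameters of the construction}
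Let $d\ge16$ and $1\le K\le d$, and put
\[
m=\lfloor d/4\rfloor\ge d/5,\qquad k=\min\{K,m\}\ge K/5 .
\]
Fix $b$, numbers $\gamma,\theta\in(0,1/2]$ and an integer $h\in[k]=\{1,\dots,k\}$.
Choose $\delta>0$ and then integers $U,L$ such that
\begin{equation}\label{par}
d\,(2k\delta)^{1/p}\le\frac\theta2,\qquad U\ge \frac d\delta,\qquad
L\ge\max\Big\{m^22^{m+2},\ \frac{24\,b\,m^5\log(1/\delta)}{\gamma}\Big\}.
\end{equation}
Let $\varphi$ be a $b$-formula with $M$ clauses. From now on $M$ is large in terms
of these parameters. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$.
They may depend on the parameters, but not on $\varphi$.

\head{Dividing the formula}
Call the elements of $[k]$ \emph{nodes}. Split the clauses as evenly as possible
into $\binom kh$ blocks, indexed by the $h$-subsets of $[k]$. Node $i$ \emph{owns}
the clauses of the blocks whose index contains $i$, and it \emph{sees} their
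variables. Each node owns at most $hM/k+2^k$ clauses. Since
$\binom{k-t}{h}/\binom kh=\binom{k-h}{t}/\binom kt$, every $S\subset[k]$ satisfies
\begin{equation}\label{cover}
\#\{\text{clauses owned by no node of }S\}\le(1-h/k)^{|S|}M+2^k .
\end{equation}

Put $\beta=\lceil M/L\rceil$ and $H=2^\beta$. Group the variables according to the
set of nodes that see them. Cut each group into \emph{pages} of $m\beta$ variables,
with at most one smaller page per group. Cut each page into $m$ \emph{cells} of at
most $\beta$ variables, numbered $0,\dots,m-1$. A node sees all of a page or none
of it, and the number of pages it sees is at most
\[
\frac{3(hM/k+2^k)}{m\beta}+2^k\le\frac{3hL}{km}+2^{k+1}\le\frac{4hL}{km}.
\]
In particular there are $O(1)$ pages. Give them distinct primes
$q_s\in[H^3,H^4]$, and set
\[
Q_i=\prod_{s\text{ seen by }i}q_s,\qquad Q_{ij}=\gcd(Q_i,Q_j),\qquad
N=H^{\lceil16hL/(km)\rceil}.
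\]
Then
\begin{equation}\label{size}
Q_i\le N,\qquad H^4\le N\le 2^{20hM/(km)} .
\end{equation}
We read a residue modulo $q_s$ as an assignment to a cell of page $s$, using the
lowest binary digits of its least nonnegative representative. Every assignment to
the cell arises from an integer in $[0,H)$. Three small scales will be used:
\[
\eta=N^{-4},\qquad \zeta=N^{-18},\qquad \sigma=N^{-26}.
\]

\head{States and tests}
A \emph{state} of node $i$ is a real vector $\xi=(g,x,y)\in\R^{d-1}$, where
\[
g=(g_j)_{j\in[k]\setminus\{i\}},\qquad x=(x_0,\dots,x_{m-1}),\qquad
y=(y_0,\dots,y_{d-k-m-1}).
\]
The part $x$ will store an assignment, $y$ will certify the value of $|x|^2$, and
$g$ will store quotients. Note that $y$ has at least $2m$ entries. Define
\[
G(u)=\sum_jg_ju^j,\quad X(u)=\sum_tx_tu^t,\quad
X^*(u)=\sum_tx_{m-1-t}u^t,\quad Y(u)=\sum_ty_tu^t .
\]
These polynomials and $XX^*$ have degree less than $d$. The coefficient of
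$u^{m-1}$ in $XX^*$ is $|x|^2$.

A \emph{test} is a tuple $\tau=(u,\phi_1,\phi_2,\phi_3)$, where $u\in[U]$ and each
$\phi_a$ maps pages to $\{0,\dots,m-1\}$. The set $\mathcal T$ of all tests has
size $O(1)$. Given $i$ and $\tau$, the Chinese remainder theorem provides linear
forms $B_1,B_2,B_3$ with integer coefficients in $[0,Q_i)$ such that,
coefficient by coefficient,
\begin{equation}\label{read}
B_a(x)\equiv x_{\phi_a(s)}\pmod{q_s}\qquad\text{for every page $s$ seen by $i$}.
\end{equation}
The \emph{answer} of $\xi$ to $\tau$ is
\[
\Lambda_{i,\tau}(\xi)=\big(G(u),X(u),X^*(u),Y(u),B_1(x),B_2(x),B_3(x)\big)\in\R^7 .
\]
It is linear in $\xi$, with integer coefficients of size $O(N)$.

The test \emph{inspects} a clause if, for each $a$, the variable of its $a$-th
literal lies in cell $\phi_a(s)$ of its page $s$. A uniformly random test inspects
a given clause with probability at least $m^{-3}$. These events are independent
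for clauses that pairwise share no page. We say that $\alpha\in\Z^7$ is
\emph{accepted} for $(i,\tau)$ if $|\alpha|_\infty\le N^3$ and the following hold.
\begin{enumerate}
\item[(A1)] $\alpha_2\alpha_3=\alpha_4$.
\item[(A2)] For each page $s$ seen by $i$, the least nonnegative residue of
$\alpha_2$ modulo $q_s$ is at most $mU^mH$.
\item[(A3)] Each inspected clause owned by $i$ is satisfied when its $a$-th
literal, lying in page $s$, is evaluated by reading $\alpha_{4+a}$ modulo $q_s$ as
an assignment to cell $\phi_a(s)$.
\end{enumerate}
The state $\xi$ \emph{passes} $\tau$ if
$|\Lambda_{i,\tau}(\xi)-\alpha|_\infty\le\eta$ for an accepted $\alpha$. There is
at most one such $\alpha$.

\head{States as directions}
Write $\R^d=\R^k\times\R^m\times\R^{d-k-m}$, with $e_1,\dots,e_k$ the standard
basis of the first factor. The map
\[
\Phi_i(\xi)=\Big(e_i+\frac{\zeta^2}2\sum_{j\ne i}(Q_{ij}g_j-y_{m-1})e_j,\ \
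\zeta x,\ \ \zeta^2y\Big)
\]
is an affine bijection onto the hyperplane $\{v:v\cdot e_i=1\}$. It sends $0$ to
$e_i$, and the linear part of its inverse has norm $O(\zeta^{-2})$. Suppose that
$\xi,\xi'$ are states of nodes $i\ne j$ with entries $O(N^3)$. Then
$\Phi_i(\xi)=e_i+O(N^{-15})$, and
\begin{equation}\label{inner}
\Phi_i(\xi)\cdot\Phi_j(\xi')=\frac{\zeta^2}2
\Big[Q_{ij}(g_j+g'_i)-y_{m-1}-y'_{m-1}+2\,x\cdot x'\Big]+O(\zeta^4N^8).
\end{equation}
If $y_{m-1}=|x|^2$ and $y'_{m-1}=|x'|^2$, the bracket equals
$Q_{ij}(g_j+g_i')-|x-x'|^2$. This is how orthogonality will express divisibility.

A unit vector $v$ with $v\cdot e_i\ne0$ determines the state
$\Phi_i^{-1}\big(v/(v\cdot e_i)\big)$ of node $i$. Let $\pi_i(v)$ be the fraction
of tests that this state passes, and put $\pi_i(v)=0$ if $v\cdot e_i=0$. We call
$v$ \emph{active at $i$} if $\pi_i(v)\ge\delta$.

\head{The states of a satisfying assignment}
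Suppose that $\varphi$ is satisfiable. Encode the restriction of a satisfying
assignment to page $s$ as a vector $z_s\in\{0,\dots,H-1\}^m$. Define states
$\xi^i=(g^i,x^i,y^i)$ as follows. Let $x^i\in\{0,\dots,Q_i-1\}^m$ be congruent to
$z_s$ modulo $q_s$ for every page $s$ seen by $i$. Let $y^i$ list the coefficients
of the corresponding product $XX^*$, padded with zeros. Put
\[
g^i_j=|x^i-x^j|^2/Q_{ij}\quad(j>i),\qquad g^i_j=0\quad(j<i).
\]
These are integers, because $x^i\equiv x^j$ modulo $Q_{ij}$. All entries and all
answers of $\xi^i$ are $O(N^2)$. Conditions (A1) and (A2) hold by construction, and
(A3) follows from \eqref{read}. The bracket in \eqref{inner} vanishes. Thus
\begin{equation}\label{honest}
\Lambda_{i,\tau}(\xi^i)\text{ is accepted for all }i,\tau,\qquad
\Phi_i(\xi^i)\cdot\Phi_j(\xi^j)=O(N^{-64})\quad(i\ne j).
\end{equation}

\head{Decoding an active direction}
We return to an arbitrary $\varphi$. Let $\Delta=\prod_{1\le u<u'\le U}(u'-u)$.
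Every $q_s$ exceeds $\Delta$, so reduction modulo $q_s$ is defined on
$\Z[1/\Delta]$. Suppose that $v$ is active at $i$, with state $\xi$. We claim that
there is $\bar\xi=(\bar g,\bar x,\bar y)\in\Delta^{-1}\Z^{d-1}$ with these
properties.
\begin{enumerate}
\item[(D1)] The entries of $\bar\xi$ are $O(N^3)$, and $\xi=\bar\xi+O(\eta)$.
\item[(D2)] Whenever $\xi$ passes $\tau$, the answer $\Lambda_{i,\tau}(\bar\xi)$ is
accepted.
\item[(D3)] $\bar y_{m-1}=|\bar x|^2$.
\item[(D4)] For each page $s$ seen by $i$, there is $z_s\in\Delta^{-1}\Z^m$ with
$|z_s|=O(H)$ and $\bar x\equiv z_s\pmod{q_s}$.
\end{enumerate}
Indeed, at least $\delta U\ge d$ values of $u$ occur among the passed tests. Fix
$d$ of them. By Lagrange interpolation, each coefficient of a polynomial of degree
less than $d$ is a linear combination of its values at these points, with weights
in $\Delta^{-1}\Z$ of size $O(1)$. The values of $G$, $X$ and $Y$ there are within
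$\eta$ of integers bounded by $N^3$. This gives a vector $\bar\xi$ satisfying (D1).

If $\xi$ passes $\tau$, then $\Lambda_{i,\tau}(\bar\xi)$ lies in
$\Delta^{-1}\Z^7$ and is within $O(N\eta)=o(1)$ of an accepted vector. The two are
therefore equal, which is (D2). By (A1), the polynomial $\bar X\bar X^*-\bar Y$ has
$d$ roots, so it vanishes and (D3) follows. Finally, (A2) says that the $d$ values
of $\bar X$ are congruent modulo $q_s$ to integers of size $O(H)$. Applying the
interpolation weights to those integers gives (D4).

By (D1), a unit vector active at $i$ lies within $1/N$ of $e_i$ or $-e_i$. So a
vector is active at no more than one node, and orthogonal vectors cannot be active
at the same node.

\head{Orthogonal directions agree}
Let $v\perp v'$ be active at $i$ and $j$, with states $\xi,\xi'$. The bracket in
\eqref{inner} is then $O(\zeta^2N^8)=o(1)$. Replacing $\xi,\xi'$ by
$\bar\xi,\bar\xi'$ changes it by $O(N^3\eta)=o(1)$ and places it in
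$\Delta^{-2}\Z$. The new bracket is thus zero, and (D3) gives
\[
|\bar x-\bar x'|^2=Q_{ij}(\bar g_j+\bar g'_i).
\]
Let $s$ be a page seen by both nodes, so that $q_s$ divides $Q_{ij}$. By (D4), the
integer $\Delta^2|z_s-z'_s|^2$ is divisible by $q_s$. It is also $O(H^2)$, whereas
$q_s\ge H^3$. Hence $z_s=z'_s$, and
\begin{equation}\label{agree}
\bar x\equiv\bar x'\pmod{q_s}\qquad\text{for every page $s$ seen by $i$ and $j$}.
\end{equation}

Now let $V$ be a $K$-frame. Let $S=S(V)$ be the set of nodes at which some vector
of $V$ is active. For $i\in S$, write $\pi_i$ for the fraction of tests passed by
that vector. By \eqref{agree}, the residues of the vectors $\bar x$ define a single
assignment on the pages seen by nodes of $S$. Extend it arbitrarily to all
variables. By (D2), (A3) and \eqref{read}, a test passed at $i$ inspects no
violated clause owned by $i$. If $t$ such clauses pairwise share no page, it
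follows that
\begin{equation}\label{reject}
\delta\le\pi_i\le(1-m^{-3})^t,
\end{equation}
so $t\le m^3\log(1/\delta)$. Take a maximal family of this kind. It meets at most
$3t$ pages, every violated clause owned by $i$ meets one of them, and each page
meets at most $bm\beta$ clauses. Summing over $i\in S$, the number of violated
clauses owned by nodes of $S$ is at most
\[
3bm^5\beta\log(1/\delta)\le\gamma\beta L/8\le\gamma M/4 .
\]
If $\varphi$ is $\gamma$-far, then \eqref{cover} forces
$(1-h/k)^{|S|}\ge\gamma/2$. With $A=\log(2/\gamma)$, we obtain
\begin{equation}\label{far}
\varphi\text{ $\gamma$-far}\ \Longrightarrow\ |S|\le Ak/h,
\quad\text{and $S=\emptyset$ if $h=k$}.
\end{equation}
If $\varphi$ is merely unsatisfiable, then either $|S|\le k-1$, or $S=[k]$ and
\eqref{reject} holds with $t=1$ at some node. In both cases
\begin{equation}\label{unsat}
\sum_{i\in S}\pi_i^{1/p}\le k-\frac1{pm^3}.
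\end{equation}

\head{Two measures whose projections count passed tests}
Number the triples $(i,\tau,\alpha)$ with $\alpha$ accepted for $(i,\tau)$ by
$\kappa=1,\dots,J$. Then $J=O(N^{21})$. If $J=0$, the formula is unsatisfiable by
\eqref{honest}, and any two equal clouds with $\omega=1$ satisfy Proposition
\ref{red} below. Assume that $J\ge1$.

For each triple $\kappa$ there are unique rational vectors
$f_{\kappa,1},\dots,f_{\kappa,7}$ such that
\[
\big(f_{\kappa,a}\cdot\Phi_i(\xi)\big)_{a=1}^7=\Lambda_{i,\tau}(\xi)-\alpha
\qquad\text{for all }\xi .
\]
Their lengths are $O(N\zeta^{-2})=O(N^{37})$. With $T_a$ and $\chi$ as in
\eqref{hide}, let
\[
Z_\kappa=\kappa N^{38}(e_1+\dots+e_k)+\sum_{a=1}^7T_af_{\kappa,a},
\]
and define
\[
\tilde\mu=\frac1J\sum_\kappa\mathrm{Law}(Z_\kappa),\qquad
\tilde\nu=\frac1J\sum_\kappa\mathrm{Law}(Z_\kappa+\sigma\chi e_{i(\kappa)}),\qquad
\tilde\omega=\sigma\Big(\frac{|\mathcal T|}J\Big)^{1/p}.
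\]
Here $i(\kappa)$ is the node of the triple. Write
$\tilde w(v)=W_p(\tilde\mu^v,\tilde\nu^v)$.

Fix a unit vector $v$ and a triple $\kappa=(i,\tau,\alpha)$. If $v\cdot e_i=0$,
the two components indexed by $\kappa$ have the same projection. Otherwise let
$\xi$ be the state of $v$ at node $i$. The projected jump has size
$\sigma|v\cdot e_i|$, and the longest projected segment has length
$|v\cdot e_i|\,|\Lambda_{i,\tau}(\xi)-\alpha|_\infty$. By \eqref{hide}, the cost
$W_p^p$ between the two projected components is at most
\[
\sigma^p\min\big\{1,\ \sigma/|\Lambda_{i,\tau}(\xi)-\alpha|_\infty\big\}.
\]
Apart from one triple for each passed test, this is at most $\sigma^{p+1}/\eta$.
Since $J\sigma/\eta=O(1/N)$, convexity gives, uniformly in $v$,
\begin{equation}\label{count}
\big(\tilde w(v)/\tilde\omega\big)^p\le\sum_{i=1}^k\pi_i(v)+O(1/N).
\end{equation}
The error term and the nodes at which $v$ is not active contribute at most
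$2k\delta$. Using subadditivity of the $p$-th root and \eqref{par}, we find that
every $K$-frame satisfies
\begin{equation}\label{upper}
\sum_{a=1}^K\tilde w(v_a)\le
\Big(\sum_{i\in S(V)}\pi_i^{1/p}+\frac\theta2\Big)\tilde\omega .
\end{equation}

Conversely, suppose that $\varphi$ is satisfiable. By \eqref{honest},
Gram--Schmidt produces orthonormal vectors
\[
v_i=\Phi_i(\xi^i)/|\Phi_i(\xi^i)|+O(N^{-64})=e_i+o(1),\qquad i\in[k].
\]
Fix $i$ and consider the $|\mathcal T|$ triples
$\kappa=(i,\tau,\Lambda_{i,\tau}(\xi^i))$. For each of them,
$v_i\cdot f_{\kappa,a}=O(N^{-27})=o(\sigma)$. So $v_i\cdot Z_\kappa$ stays within
$o(\sigma)$ of one point, and the jump moves it by $(1-o(1))\sigma$. All other
components project at distance at least $N^{38}/2-O(N^{37})$ from that point.
Therefore $\tilde\nu^{v_i}$ puts mass at least $|\mathcal T|/J$ at distance
$(1-o(1))\sigma$ from the support of $\tilde\mu^{v_i}$, and
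\begin{equation}\label{lower}
\tilde w(v_i)\ge(1-o(1))\,\tilde\omega,\qquad i\in[k].
\end{equation}
These $k$ vectors can be completed to a $K$-frame.

\head{Passing to clouds}
Round each $T_a$ down to a multiple of $N^{-85}$. Then round the resulting points
of both measures to $N^{-48}\Z^d$. Every point moves by $O(N^{-48})$. As
$1/\tilde\omega\le J/\sigma=O(N^{47})$, this changes $\tilde w(v)/\tilde\omega$ by
$O(1/N)$, uniformly over unit vectors. Finally, multiply all points by $N^{48}$,
put $\omega=N^{48}\tilde\omega$, and list each point of the first measure twice.

Both measures now consist of $n=2JN^{595}$ equally weighted integer points, with
coordinates $O(N^{107})$. They are thus $n$-clouds. Listing the triples and the
points takes $O(N^{616})$ steps of cost polynomial in $M$, and $M=O(\log N)$. So
both $n$ and the running time are at most $N^{620}$. Combining \eqref{size},
\eqref{far}, \eqref{unsat}, \eqref{upper} and \eqref{lower}, we have proved the
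following, with $C_0=12400$.

\begin{proposition}\label{red}
Fix $d\ge16$ and $K,p,b,\gamma,\theta,h$ as above. For all large $M$, a
deterministic algorithm maps a $b$-formula $\varphi$ with $M$ clauses to two
$n$-clouds $\mu,\nu$ and a number $\omega>0$. Its running time and $n$ are at most
$2^{C_0hM/(km)}$, and the following hold.
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then $D_K(\mu,\nu)\ge(k-\theta)\omega$.
\item[(ii)] If $\varphi$ is $\gamma$-far, then
$D_K(\mu,\nu)\le(Ak/h+\theta)\omega$. If also $h=k$, then
$D_K(\mu,\nu)\le\theta\omega$.
\item[(iii)] If $\varphi$ is unsatisfiable, then
$D_K(\mu,\nu)\le\big(k-\frac1{pm^3}+\theta\big)\omega$.
\end{enumerate}
\end{proposition}

\head{Lower bounds for arbitrary algorithms}
Assume Gap-ETH, with constants $b,\lambda,\gamma$, and let
$d\ge d_0:=\max\{16,5C_0/\lambda\}$. The reduction then takes time at most
$2^{C_0M/m}\le2^{\lambda M}$. Given $R>1$, choose
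\[
\theta=\frac1{4R},\qquad h=\min\{k,\lceil4AR\rceil\}.
\]
By Proposition \ref{red}, an $R$-approximation of $D_K$ is at least
$3k\omega/(4R)$ if $\varphi$ is satisfiable, and at most $k\omega/(2R)$ if
$\varphi$ is $\gamma$-far. So it cannot be found in time
$O(n^{\lambda km/(C_0h)})$, which is $O(2^{\lambda M})$. Since $A>1$, we have
\[
\frac{km}h\ge\frac d5\max\Big\{1,\frac K{25AR}\Big\}\ge\frac E{250A}.
\]
Time $O(n^{cE})$ is therefore impossible for $c=\lambda/(250AC_0)$.

If only ETH is assumed, take $\gamma=1/2$, $h=1$ and $\theta=1/(4pm^3)$. The ratio
between the bounds in (i) and (iii) is
\[
\frac{k-\theta}{k-3\theta}\ge1+\frac1{2pm^4}>1+\frac1{pd^4}.
\]
As $km\ge dK/25\ge E/25$, the same argument excludes time $O(n^{cE})$ whenever
$R\le1+1/(pd^4)$, now with $c=\lambda/(25C_0)$.

\head{An unconditional bound on projection complexity}
Let $\varphi$ consist of $M$ one-literal clauses on distinct variables, and take
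$h=1$ and $\theta=1/(4R)$. Before rounding the points, apply an orthogonal map
$\Omega$ to both measures. This changes neither $n$ nor the estimates, except that
$S(V)$ becomes $S(\Omega^{-1}V)$. By \eqref{upper} and (i), a frame with
$\val(V)\ge D_K/R$ satisfies
\[
|S(\Omega^{-1}V)|\ge\frac{k-\theta}R-\theta\ge\frac k{2R}.
\]
Thus $t=\lceil k/(2R)\rceil$ vectors of $\Omega^{-1}V$ lie within $1/N$ of
$\{\pm e_1,\dots,\pm e_k\}$.

Fix $V$ and let $\Omega$ be Haar distributed. Given fewer than $t$ vectors of
$\Omega^{-1}V$, any other one is uniform on a unit sphere of dimension at least
$d-t\ge3d/4$. So the event above has probability $O(N^{-3dt/4})$. Since
$dt\ge E/10$ and $n\le N^{620}$, this is $O(n^{-E/10^4})$. For a random list of
$l$ frames independent of $\Omega$, a union bound and Fubini's theorem give one
$\Omega$ for which the list succeeds with probability $O(l\,n^{-E/10^4})$.

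\medskip
We have now proved every part of our main theorem.

\begin{theorem}\label{main}
Fix a rational $p\ge1$, integers $1\le K\le d$ and a number $R>1$. Put
$E=d\lceil K/R\rceil$, and consider the problem of finding an $R$-approximation of
$D_K$ for two $n$-clouds in $\R^d$.
\begin{enumerate}
\item[(a)] A deterministic algorithm solves it in time $O(n^{10E})$. For large $n$,
the best of $O(n^{8E})$ independent Haar frames solves it with probability at least
$2/3$.
\item[(b)] Let $d\ge16$. For infinitely many $n$, and for every random list of $l$
frames whose law does not depend on the points, there are two $n$-clouds on which
the best frame of the list solves it with probability only $O(l\,n^{-E/10^4})$.
\item[(c)] Assume Gap-ETH. There are $c>0$ and $d_0$, depending only on the
constants of that hypothesis, such that for $d\ge d_0$ no algorithm solves it in
time $O(n^{cE})$.
\item[(d)] If $R\le1+1/(pd^4)$, so that $E=dK$, then (c) holds with ETH in place
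of Gap-ETH.
\end{enumerate}
\end{theorem}

\begin{remark}
For Max-D-SW, $E$ has order $d+d^2/R$. Under Gap-ETH, a factor $2$ thus costs
$n^{\Theta(d^2)}$ and a factor $\sqrt d$ costs $n^{\Theta(d^{3/2})}$. Every fixed
factor $R\ge d$ costs $n^{\Theta(d)}$, as does every fixed factor for the
Max-Sliced distance.
\end{remark}

\begin{remark}
By \eqref{lip}, the values of $w$ on a net of $O(n^{4d})$ directions already
determine $D_d$ with relative error $O(1/n)$. The exponent $d^2$ is the cost of
choosing mutually orthogonal directions once those values are known.
\end{remark}

\section{Applications}

In this section $c$ and $d_0$ come from Theorem \ref{main}, with $d_0$ enlarged so
that $cd_0^2\ge8$.

\subsection{Estimating the distance from samples}
Let $p=1$. Suppose that an algorithm draws samples from two laws on the unit ball
and returns $D_d$ within $\varepsilon$ in time $O(\varepsilon^{-cd^2/8})$. Given
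two distinct $n$-clouds, divide their points by $nd$. By \eqref{lip}, the rescaled
laws are at distance at least $c_dn^{-3}/d$. Running the algorithm with
$\varepsilon=n^{-4}$ therefore gives relative error $O(1/n)$. Each sample can be
drawn in time $O(n^2)$ by rejection, and a median of a few runs absorbs the
negligible probability that a draw fails. The total time is
$O(n^{cd^2/2+2})\le O(n^{cd^2})$, contrary to Theorem \ref{main}(d).

\begin{corollary}
Assume ETH, and let $p=1$ and $d\ge d_0$. No algorithm with access to samples
estimates Max-D-SW within $\varepsilon$, for all pairs of laws on the unit ball, in
time $O(\varepsilon^{-cd^2/8})$.
\end{corollary}

By contrast, for $d\ge3$ the empirical measure $\hat\mu_n$ of a law on the unit
ball satisfies $\mathbb E\,W_1(\hat\mu_n,\mu)=O(n^{-1/d})$ \cite{FG}. Solving one
assignment problem on $O(\varepsilon^{-d})$ observations thus estimates $W_1$
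within $\varepsilon$ in $O(\varepsilon^{-3d})$ arithmetic operations.

\subsection{Grassmannian-based distances}
The projection robust distance $P_r$ of \cite{PC} is the largest value of $W_p$
between orthogonal projections of the two measures onto an $r$-dimensional
subspace. It satisfies $P_r\ge D_1$. For $n$-clouds, its objective is an
$O(n)$-Lipschitz function of the $r$ projection vectors, and one assignment problem
evaluates it. The grid search of Section 3 therefore computes $P_r$ with relative
error $O(1/n)$ in time $O(n^{4dr+4})$. For $r\le cd/8$ this is $O(n^{cd^2})$. Under
ETH and for $d\ge d_0$, no algorithm achieves the same accuracy for Max-D-SW in
that time.

\subsection{Multidimensional scaling}
The MDS configurations in \cite{MJV} are compared after removing their scale. The
lower bound survives this normalization. Given clouds $\mu_1,\mu_2$, let $\mu_3$
be the translate of $\mu_1$ by $e_1$. Listing every point twice makes all three
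into $2n$-clouds, and
\[
D_d(\mu_1,\mu_3)=\max_V\sum_{a=1}^d|v_a\cdot e_1|=\sqrt d .
\]
By Section \ref{mds}, MDS draws the triangle with sides $D_d(\mu_i,\mu_j)$. Say
that $z_1,z_2,z_3\in\R^2$ reproduce its shape with distortion $\rho\ge1$ if, for
some $t>0$,
\[
t\,D_d(\mu_i,\mu_j)\le|z_i-z_j|\le\rho\,t\,D_d(\mu_i,\mu_j)\qquad\text{for all }i,j.
\]
In that case $\sqrt d\,|z_1-z_2|/(\rho\,|z_1-z_3|)$ is a $\rho^2$-approximation of
$D_d(\mu_1,\mu_2)$. Allowing a factor $2$ for rounding, Theorem \ref{main}(c) gives
the following.

\begin{corollary}
Assume Gap-ETH, and fix $d\ge d_0$ and $\rho\ge1$. No algorithm reproduces the
shape of the Max-D-SW MDS configuration of three $n$-clouds with distortion $\rho$
in time $O\big(n^{cd\lceil d/(2\rho^2)\rceil}\big)$.
\end{corollary}

\section{Conclusion}

Under Gap-ETH, approximating Max-D-SW within a factor $R$ is as expensive as
searching over about $d/R$ orthonormal directions, up to a constant in the
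exponent. In this sense the naive implementation is already optimal, and good
sample complexity does not remove the curse of dimensionality from the total cost.

These are worst-case statements, and we have not tried to improve the very small
constant $c$ or the very large threshold $d_0$. They say nothing against the planar
experiments of \cite{MJV}, or about structured families such as Gaussian laws. We
leave open whether ETH alone gives the whole trade-off, and what the exact exponent
is in small dimensions.

\begin{thebibliography}{99}

\bibitem{Boe} M.~T. Boedihardjo, Sharp bounds for max-sliced Wasserstein
distances, arXiv:2403.00666.

\bibitem{CCK} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit,
P.~Manurangsi, D.~Nanongkai and L.~Trevisan, From Gap-ETH to
FPT-inapproximability: clique, dominating set, and more, arXiv:1708.04218.

\bibitem{Chen} L.~Chen, On the hardness of approximate and exact (bichromatic)
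maximum inner product, CCC 2018.

\bibitem{DS} B.~Dai and U.~Seljak, Sliced iterative normalizing flows, ICML 2021,
arXiv:2007.00674.

\bibitem{Des} I.~Deshpande, Y.-T.~Hu, R.~Sun, A.~Pyrros, N.~Siddiqui, S.~Koyejo,
Z.~Zhao, D.~Forsyth and A.~Schwing, Max-sliced Wasserstein distance and its use for
GANs, CVPR 2019, arXiv:1904.05877.

\bibitem{Din} I.~Dinur, Mildly exponential reduction from gap 3SAT to
polynomial-gap label-cover, Electronic Colloquium on Computational Complexity, 2016.

\bibitem{Dud} R.~M. Dudley, The speed of mean Glivenko--Cantelli convergence,
Ann. Math. Statist. 40 (1969), 40--50.

\bibitem{FG} N.~Fournier and A.~Guillin, On the rate of convergence in Wasserstein
distance of the empirical measure, Probab. Theory Related Fields 162 (2015),
707--738.

\bibitem{GGPR} R.~Gennaro, C.~Gentry, B.~Parno and M.~Raykova, Quadratic span
programs and succinct NIZKs without PCPs, EUROCRYPT 2013.

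\bibitem{GKR} P.~Giannopoulos, C.~Knauer and G.~Rote, The parameterized complexity
of some geometric problems in unbounded dimension, IWPEC 2009.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane, Which problems have strongly
exponential complexity?, J. Comput. System Sci. 63 (2001), 512--530.

\bibitem{LLY} Z.~Lai, L.-H.~Lim and K.~Ye, Grassmannian optimization is NP-hard,
arXiv:2406.19377.

\bibitem{MR} P.~Manurangsi and P.~Raghavendra, A birthday repetition theorem and
complexity of approximating dense CSPs, ICALP 2017.

\bibitem{MJV} F.~Martinez-Sermeno, A.~Jaramillo and J.~Van Horebeek, Adjusted
Wasserstein distances for bridging empirical and true distributions with
applications to MDS, arXiv:2606.29665.

\bibitem{NWR} J.~Niles-Weed and P.~Rigollet, Estimation of Wasserstein distances in
the spiked transport model, arXiv:1909.07513.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis, Optimization, approximation,
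and complexity classes, J. Comput. System Sci. 43 (1991), 425--440.

\bibitem{PC} F.-P.~Paty and M.~Cuturi, Subspace robust Wasserstein distances,
ICML 2019.

\bibitem{WBX} J.~Wang, M.~Boedihardjo and Y.~Xie, Statistical and computational
guarantees of kernel max-sliced Wasserstein distances, ICML 2025, arXiv:2405.15441.

\bibitem{Wil} R.~Williams, On the difference between closest, furthest, and
orthogonal pairs: nearly-linear vs barely-subquadratic complexity in computational
geometry, arXiv:1709.05282.

\end{thebibliography}

\end{document}
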